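\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The critical dimension for Stein's phenomenon and cost-free oracle estimation of possibly sparse quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the \emph{many quantiles + noise} model $X=\theta+\xi\in\R^n$, we ask whether an estimator can exploit possible sparsity of $\theta$ without ever having a larger quantile risk than $X$. We give a necessary and sufficient condition for inadmissibility of $X$, valid for all independent errors with densities and finite means. It involves only the mass of the errors next to their quantile. For i.i.d.\ symmetric errors and $n\ge2$, Stein's phenomenon occurs if and only if $\E|\xi_1|^{-1/(n-1)}<\infty$. Thus, even for bounded noise, the critical dimension can be two, any larger integer, or infinite. For a known sub-gaussian error law and large $n$, one estimator can both dominate $X$ and mimic the sparsity oracle if and only if the smaller of the two one-sided masses at the quantile decays polynomially. We also give a dominating estimator for unknown and dependent noise.
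\end{abstract}

\section{Introduction}

There are two classical reasons to shrink the observations in a `signal+noise' model. The first is structure: if the signal is sparse, thresholding gains a great deal, although it may lose at other signals. The second is dimension: for normal noise and quadratic loss, shrinkage can lower the risk at every signal once there are three coordinates \cite{Stein,JS}. In that setting, thresholding can be made compatible with the second guarantee \cite{ZH}.

Belitser, Serra and Vegelien \cite{BSV} introduced a version of this model in which the signal consists of quantiles. One observes $X=(X_1,\ldots,X_n)$ with
\[
\PP_\theta(X_i\le\theta_i)=\tau,\qquad i=1,\ldots,n,
\]
the noise has no prescribed form, and errors are measured by the quantile loss. They showed that a penalized estimator attains, up to a constant, the rate of an oracle that knows the best sparsity pattern. When $\theta$ is not sparse, their bound allows the estimator to be a constant factor worse than the raw data. As $\theta$ is only \emph{possibly} sparse, the following question arises. \emph{For which noise can one mimic the oracle without ever doing worse than $X$?} To answer it, we must first determine when $X$ can be improved at all.

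The closest earlier results give sufficient conditions. Fox and Rubin \cite{FR} studied admissibility under the quantile loss for $n=1$. For general invariant losses, Brown \cite{B66} proved admissibility of the best equivariant estimator for $n=1$ and inadmissibility for $n\ge3$, and Brown and Fox \cite{BF} proved admissibility for $n=2$, all under regularity and moment assumptions. Non-normal noise under quadratic loss is treated in \cite{Shi,FGRS}. Brown \cite{B71} explained the number three by transience of Brownian motion; see \cite{Ros,TM} for recent related work. Known departures from three come from discrete noise \cite{Bla}, non-uniqueness of the best equivariant rule \cite{Far}, failure of moment conditions \cite{Per}, or non-invariant losses \cite{Ber,B80}.

We show that, under the quantile loss, the critical dimension takes every value in $\{2,3,\ldots,\infty\}$ with none of these features present. The tails of the noise play no role, and neither does the smoothness of its density. All that matters is how much mass lies next to the quantile. This mass is known to govern the convergence rate of sample quantiles \cite{Kni}, but to our knowledge it has not been connected to Stein's phenomenon.

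The contributions of the paper are as follows.
\begin{itemize}
\item We characterize inadmissibility of $X$ for every $n\ge2$ and all independent errors with densities and finite means. A finite mean is needed for the risk to be finite.
\item For i.i.d.\ errors the criterion is an integral test. If the $i$-th error has mass of order $h^{\gamma_i}$ within distance $h$ on each side of its quantile, the criterion is $\sum_i\gamma_i/(1+\gamma_i)>1$.
\item We determine the i.i.d.\ sub-gaussian error laws for which the oracle inequality of \cite{BSV} is compatible with dominating $X$.
\item We give an explicit estimator that dominates $X$ over a class of unknown and dependent noise laws. For the i.i.d.\ members of this class, its requirement on the dimension is sharp.
\end{itemize}

Section \ref{sec_prelim} sets up the model and notation. The results are stated and discussed in Section \ref{sec_main} and proved in Section \ref{sec_proofs}.

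\section{Model formulation and preliminaries}\label{sec_prelim}

Fix $\tau\in(0,1)$ and $n\ge2$. We observe
\begin{equation}\label{model}
X_i=\theta_i+\xi_i,\qquad \PP_\theta(\xi_i\le0)=\tau,\qquad i\in[n]=\{1,\ldots,n\},
\end{equation}
with unknown $\theta\in\R^n$. The next condition is in force everywhere except in Theorem \ref{th3}.\smallskip

\noindent{\sc Condition A.} The errors are independent, $\xi_i$ has a Lebesgue density $f_i$ not depending on $\theta$, and $\E|\xi_i|<\infty$.\smallskip

Write $|x|$ and $\|x\|$ for the $\ell_1$- and $\ell_2$-norms, and $\e_i$ for the $i$-th unit vector. Let $\psi(t)=\tau-1\{t\le0\}$. In any dimension, the \emph{quantile loss} is $\rho(x)=\rho_\tau(x)=\sum_i x_i\psi(x_i)$. It satisfies
\begin{equation}\label{rho}
\rho(x)\ge\min\{\tau,1-\tau\}|x|,\qquad |\rho(x)-\rho(y)|\le|x-y|.
\end{equation}
An estimator is a Borel map $\delta:\R^n\to\R^n$, with risk $R(\theta,\delta)=\E_\theta\rho(\delta(X)-\theta)$. In particular $R(\theta,X)=\sum_i m_i$, where $m_i=\E\rho(\xi_i)>0$. We call $X$ \emph{inadmissible} if some $\delta$ has $R(\theta,\delta)\le R(\theta,X)$ for all $\theta$, with strict inequality for some $\theta$.

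Knight's identity \cite{Kni} states that, for real $t\neq0$ and $d$,
\begin{equation}\label{knight}
\rho(t+d)-\rho(t)=d\psi(t)+b(t,d),\qquad b(t,d)=(|d|-|t|)_+1\{td<0\}.
\end{equation}
The function $b(t,\cdot)$ is convex. Since $\E\psi(\xi_i)=0$, adding a constant $d$ to $X_i$ raises the risk by the convex function $\Phi_i(d)=\E b(\xi_i,d)\ge0$. So the identifiability condition in \eqref{model} says exactly that $X$ is a best translation equivariant estimator. For $h\ge0$,
\[
\Phi_i(\pm h)=\int_0^h\omega_i^{\pm}(s)\,ds,
\]
where
\[
\omega_i^+(h)=\PP(-h\le\xi_i<0),\qquad \omega_i^-(h)=\PP(0<\xi_i\le h).
\]
We call $\omega_i=\min\{\omega_i^+,\omega_i^-\}$ the \emph{quantile modulus} of $\xi_i$, and drop the index for i.i.d.\ errors. For $v\in\R^n$ put $\Phi(v)=\sum_i\Phi_i(v_i)$.

\begin{remark}
The results of \cite{BSV} are written for $\rho_\tau(\theta-\delta)=\rho_{1-\tau}(\delta-\theta)$. By \eqref{rho}, the orientation affects only the constant in an oracle inequality, and for $\tau=1/2$ it has no effect at all. For the reversed loss, a best equivariant estimator is $X-q$, where $q_i$ is a $(1-\tau)$-quantile of $\xi_i$. Our results apply to it after replacing $(\tau,\xi)$ by $(1-\tau,\xi-q)$.
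\end{remark}

We recall the procedure of \cite{BSV}. For $I\subseteq[n]$ let $\pr_Ix=(x_i1\{i\in I\})_{i\in[n]}$ and $p(I)=|I|\log^{1/2}(en/|I|)$, with $p(\varnothing)=0$. The penalized estimator and the oracle rate are
\begin{align}
\hat\theta&=\pr_{\hat I}X,\qquad \hat I\in\arg\min_I\{\rho(\pr_{I^c}X)+\kappa p(I)\},\label{pen}\\
r(\theta)&=\min_I\{\rho(\pr_{I^c}\theta)+p(I)\}.\notag
\end{align}

\section{Main results}\label{sec_main}

For a box with side lengths $L\in(0,\infty)^n$, let $S_i(L)=\prod_{j\ne i}L_j$ be the area of its $i$-th face. Suppose that lengthening the $i$-th side costs $\omega_i(1/S_i(L))$ per unit length. Our criterion asks whether a box can grow indefinitely at finite total cost.\smallskip

\noindent{\sc Condition FC} (finite cost). There is an unbounded $C^1$ path $\ell:[0,\infty)\to(0,\infty)^n$ with nondecreasing coordinates such that
\begin{equation}\label{FC}
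\int_0^\infty\sum_{i=1}^n\omega_i\Big(\frac1{S_i(\ell(t))}\Big)\,\ell_i'(t)\,dt<\infty .
\end{equation}

\begin{theorem}[Admissibility]\label{th1}
Under Condition A, $X$ is inadmissible if and only if Condition FC holds. More precisely:
\begin{itemize}
\item[(i)] If Condition FC holds, there are a bounded $g:\R^n\to\R^n$ and a continuous $\zeta:\R^n\to(0,1]$ such that
\begin{equation}\label{gain}
R(\theta,X+g(X))\le R(\theta,X)-\E_\theta\zeta(X),\qquad\theta\in\R^n.
\end{equation}
\item[(ii)] If it fails, every estimator with $R(\theta,\delta)\le R(\theta,X)$ for all $\theta$ satisfies $\delta(x)=x$ for almost all $x$.
\end{itemize}
\end{theorem}

In the two most natural cases the condition becomes explicit.

\begin{corollary}\label{cor1}
For i.i.d.\ errors, $X$ is inadmissible if and only if
\begin{equation}\label{test}
\int_1^\infty\omega(s^{1-n})\,ds<\infty .
\end{equation}
If $\omega^+\asymp\omega^-$ near zero, as for symmetric errors, this is equivalent to $\E|\xi_1|^{-1/(n-1)}<\infty$.
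\end{corollary}

\begin{corollary}\label{cor2}
Let $\omega_i(h)\asymp h^{\gamma_i}$ as $h\downarrow0$, with $\gamma_i>0$. Then $X$ is inadmissible if and only if
\[
\sum_{i=1}^n\frac{\gamma_i}{1+\gamma_i}>1 .
\]
\end{corollary}

A coordinate whose density is bounded away from zero and infinity near the quantile contributes $1/2$ to this sum. This recovers the classical threshold $n\ge3$, with no smoothness and only a first moment. More is true: two normal coordinates together with a third that has any exponent $\gamma_3>0$ make $X$ inadmissible. So does a single normal coordinate together with a second that has $\gamma_2>1$.

\begin{remark}\label{rem_ex}
Let $U$ be uniform on $[-\tau,1-\tau]$, and let the errors be independent copies of $\sign(U)|U|^a$, $a>0$. Then $X$ is inadmissible if and only if $n>1+a$. For instance, under the $\ell_1$-loss and the error density $\frac32x^2$ on $[-1,1]$, Stein's phenomenon occurs in the plane. For errors distributed as $U^3$ it begins at $n=5$. For errors distributed as $\sign(U)e^{-1/|U|}$, the estimator $X$ is admissible in every dimension. All these laws are bounded and have a unique $\tau$-quantile, and all are covered by the results of \cite{BSV}.
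\end{remark}

\begin{remark}
The proof reduces the statistical problem to the inequality $\dv v+\Phi(v)\le0$ for a vector field $v$. The use of differential inequalities in admissibility is classical, see \cite{B79}. Here the reduction has no remainder term, which is why critical cases can be decided. When $\Phi_i(d)\asymp|d|^{1+\gamma}$, the inequality is of the Riccati type associated with the $p$-Laplacian, $p=1+1/\gamma$. Our threshold $n>p$ is the range in which $\R^n$ is not $p$-parabolic, and transience of Brownian motion is the case $p=2$. This interpretation is not used in the proofs.
\end{remark}

The next theorem answers the question posed in the introduction.

\begin{theorem}[Oracle estimation at no cost]\label{th2}
Let the errors be i.i.d.\ with a fixed known density, and let $\E e^{\xi_1^2/H^2}\le2$ for some $H>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $\omega(h)=O(h^\gamma)$ as $h\downarrow0$, for some $\gamma>0$.
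\item[(b)] There are $M$ and $n_0$ such that, for each $n\ge n_0$, some estimator $\tilde\theta$ satisfies, for all $\theta\in\R^n$,
\[
R(\theta,\tilde\theta)\le R(\theta,X)\quad\text{and}\quad
\PP_\theta\big(\rho(\tilde\theta-\theta)>Mr(\theta)\big)\le n^{-1}.
\]
\end{itemize}
Under (a), the first inequality in (b) can be made strict for all $\theta$.
\end{theorem}

If $\theta$ has at most $s$ nonzero entries, then $r(\theta)\le s\log^{1/2}(en/s)$. So $\tilde\theta$ retains the adaptive minimax rate obtained in \cite{BSV}. When (a) fails, every estimator that improves on $X$ at one point is worse than $X$ at another, however large $n$ is.

The estimators above use the error law. We now turn to the robust formulation of \cite{BSV}, in which the law of $\xi$ is unknown, may vary with $\theta$, and need not be a product. Here we obtain a sufficient condition only. Let $\Sigma_\theta$ be the matrix with entries $\E_\theta[\psi(\xi_i)\xi_j]$.\smallskip

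\noindent{\sc Condition B.} There are $\gamma,H,\eta>0$ and $\alpha>1+1/\gamma$ such that, for all $\theta$, $i$ and $h>0$,
\begin{gather*}
\PP_\theta(|\xi_i|\le h)\le Hh^\gamma,\qquad \E_\theta e^{|\xi_i|/H}\le2,\\
\tr\Sigma_\theta-\alpha\max_{\|u\|=1}u^T\Sigma_\theta u\ge\eta .
\end{gather*}

\begin{theorem}[Unknown and dependent noise]\label{th3}
There are $a,\varepsilon>0$, depending only on $n,\gamma,H,\eta,\alpha$, such that
\[
\delta(X)=\Big(1-\frac{a\varepsilon}{(1+\varepsilon^2\|X\|^2)^{\alpha/2}}\Big)X
\]
has $R(\theta,\delta)<R(\theta,X)$ for all $\theta$, in every model \eqref{model} satisfying Condition B.
\end{theorem}

\begin{remark}
For $\alpha=2$ the estimator has the form used by Stein \cite{Stein}, and the trace condition is an analogue of Bock's \cite{Bock}. For i.i.d.\ errors, $\Sigma_\theta$ is $\E_\theta\rho(\xi_1)$ times the identity, and this factor is bounded below in terms of $\tau,\gamma,H$. Hence, if $n>1+1/\gamma$, a single estimator dominates $X$ for all i.i.d.\ errors satisfying the first two bounds in Condition B. For $H\ge2$ this range of $n$ is sharp, by Remark \ref{rem_ex} with $a=1/\gamma$.
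\end{remark}

\section{Proofs}\label{sec_proofs}

The letters $c,C$ denote positive constants that may change from line to line. We first introduce three averaging operators. The function
\[
k_i(t)=\frac1{m_i}\Big[\tau\,\PP(\xi_i>t)1\{t>0\}+(1-\tau)\PP(\xi_i\le t)1\{t\le0\}\Big]
\]
is a probability density, a biasing transform of the kind studied in \cite{GR}. By \eqref{model} it is continuous at zero. Hence it is absolutely continuous, with $m_ik_i'=-\psi f_i$. Next, with $\varphi(t)=1/(\pi\cosh t)$, define the density
\[
j_i=\varphi*\sum_{l\ge0}2^{-l-1}k_i^{*l}.
\]
It is smooth, positive and bounded, and $|j_i'|\le j_i$ because $|\varphi'|\le\varphi$. We have
\begin{equation}\label{kernel}
j_i(t+s)\le e^{|s|}j_i(t),\qquad j_i*f_i\ge cj_i,\qquad cj_i\le j_i*k_i\le2j_i .
\end{equation}
The two lower bounds follow from the first inequality, and the last upper bound from the series.

For a function $u$ on $\R^n$, put $F_iu(x)=\int u(x+t\e_i)f_i(t)\,dt$. Define $K_i$, $J_i$ and $\Psi_i$ in the same way from $k_i$, $j_i$ and the signed kernel $\psi f_i$. These operators commute. Write $F=\prod_lF_l$ and $F_{-i}=\prod_{l\ne i}F_l$, and similarly for $K$ and $J$. If $J|u|$ is bounded, then by \eqref{kernel} and dominated convergence $Ju$ is bounded and $C^1$, with bounded gradient. For any function $G$ with these properties, integration by parts gives
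\begin{equation}\label{parts}
\Psi_iG=m_i\,\partial_iK_iG .
\end{equation}
Finally, suppose that all $F|g_i|$ are bounded. By \eqref{knight}, the difference $\Delta(\theta)=R(\theta,X+g(X))-R(\theta,X)$ equals
\begin{equation}\label{Delta}
\Delta=\sum_i\Psi_iF_{-i}g_i+\sum_iD_i,\qquad D_i(\theta)=\E\, b\big(\xi_i,g_i(\theta+\xi)\big).
\end{equation}

The next two lemmas pass from estimators to vector fields and back.

\begin{lemma}\label{lem1}
Let $\omega_i(h)>0$ for all $i$ and $h>0$. Suppose that $R(\theta,X+g(X))\le R(\theta,X)$ for all $\theta$, and that $g$ is not almost everywhere zero. Then there is a bounded $C^1$ field $v\not\equiv0$ with $\dv v+\Phi(v)\le0$.
\end{lemma}

\begin{proof}
The risk is bounded, so $F|g_i|$ is bounded by \eqref{rho}. By \eqref{kernel}, $JF_{-i}|g_i|\le CJF|g_i|$ is bounded too. Thus $u_i=K_iJF_{-i}g_i$ is bounded and $C^1$. Applying $J$ to \eqref{Delta} and using \eqref{parts}, we get
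\begin{equation}\label{smoothed}
\sum_im_i\partial_iu_i+\sum_iJD_i\le0 .
\end{equation}
Given the sign of $\xi_i$, both $e^{-|\xi_i|}$ and $b(\xi_i,d)$ are nonincreasing functions of $|\xi_i|$. Chebyshev's association inequality therefore yields $\E[e^{-|\xi_i|}b(\xi_i,d)]\ge c_0\Phi_i(d)$ for all $d$, where $c_0=\min_{i,\pm}\E[e^{-|\xi_i|}\mid\pm\xi_i>0]$. Now
\[
JD_i(\theta)=\int\prod_{l\ne i}(j_l*f_l)(y_l)\int b\big(t,g_i(\theta+y)\big)\,j_i(y_i-t)f_i(t)\,dt\,dy .
\]
We use $j_i(y_i-t)\ge e^{-|t|}j_i(y_i)$, then $j_i\ge\frac12j_i*k_i$, and then Jensen's inequality, to obtain
\[
JD_i\ge c_0\,JF_{-i}\Phi_i(g_i)\ge\tfrac{c_0}2K_iJF_{-i}\Phi_i(g_i)\ge\tfrac{c_0}2\Phi_i(u_i).
\]
Since $\Phi_i(d)>0$ for $d\ne0$, the first inequality shows that $\sum_iJD_i>0$. So $u\not\equiv0$ by \eqref{smoothed}. The field $v(x)=u(2m_1x_1/c_0,\ldots,2m_nx_n/c_0)$ has the required properties.
\end{proof}

\begin{lemma}\label{lem2}
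Let $v$ be a bounded measurable field with $\dv v=-q$ in the sense of distributions, where $q\ge\Phi(v)$ and $0<\int q<\infty$. Then the conclusion of Theorem \ref{th1}(i) holds.
\end{lemma}

\begin{proof}
For $\lambda>0$ let $u$ and $\tilde q$ be $v$ and $q$ evaluated at $(\lambda x_1/m_1,\ldots,\lambda x_n/m_n)$. Then $\sum_im_i\partial_iu_i=-\lambda\tilde q$ and $\tilde q\ge\Phi(u)$, while $V=\max_i\sup|u_i|$ does not depend on $\lambda$. Define
\[
g_i=JK_{-i}F_iu_i,\qquad \zeta_0=JK\tilde q .
\]
These functions are bounded, and $\zeta_0$ is continuous and positive. The smoothing in $g_i$ is chosen so that all the linear terms in \eqref{Delta} acquire the same kernel. Indeed, by \eqref{parts},
\[
\sum_i\Psi_iF_{-i}g_i=FK\sum_im_i\partial_iJu_i=-\lambda F\zeta_0 .
\]
To bound $D_i$, note that the function $b(z_i,u_i(\cdot))$ vanishes identically unless $|z_i|\le V$. By Jensen's inequality and the first bound in \eqref{kernel},
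\begin{align*}
b\big(z_i,g_i(\theta+z)\big)&\le\big[JK_{-i}F_i\,b(z_i,u_i(\cdot))\big](\theta+z)\\
&\le e^V\big[JK_{-i}F_i\,b(z_i,u_i(\cdot))\big](\theta+z-z_i\e_i).
\end{align*}
The last evaluation point does not involve $z_i$. Integrating against the product density of $\xi$ and using $j_i\le Cj_i*k_i$ gives
\[
D_i\le e^VFJK_{-i}\Phi_i(u_i)\le Ce^VFJK\Phi_i(u_i),
\]
with $C$ independent of $\lambda$. Hence $\Delta\le-(\lambda-Ce^V)F\zeta_0$. Take $\lambda=Ce^V+1$ and $\zeta=\min\{\zeta_0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Part (i).} We construct the field required by Lemma \ref{lem2} as a flow from infinity through nested boxes, in the spirit of the flow criterion for transience \cite{Lyo}.

First we discretize the path in \eqref{FC}. List chronologically, breaking ties arbitrarily, the events `$\ell_i$ first reaches $2^k\ell_i(0)$', for $i\in[n]$ and $k\ge1$. Infinitely many occur, but only finitely many in bounded time. Let $i_0,i_1,\ldots$ be the coordinates involved. Put $L^0=2\ell(0)$, and obtain $L^{t+1}$ from $L^t$ by doubling coordinate $i_t$. Define
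\[
s_t=S_{i_t}(L^t),\qquad a_t=L^t_{i_t}\,\omega_{i_t}(1/s_t),\qquad t=0,1,\ldots
\]
Event $t$ is the arrival of $\ell_{i_t}$ at $L^t_{i_t}$, and until then $\ell\le L^t$ coordinatewise. So the growth of $\ell_{i_t}$ from $L_{i_t}^t/2$ to $L_{i_t}^t$ contributes at least $a_t/2$ to \eqref{FC}. Thus $\sum_ta_t<\infty$. After discarding finitely many steps we may assume that $\sum_ta_t\le1/8$.

Choose a sign $\sigma_t$ with $\omega_{i_t}^{\sigma_t}(1/s_t)=\omega_{i_t}(1/s_t)$, taking $+$ in case of a tie. Let $Q_0$ be a box with sides $L^0$, and let
\[
Q_{t+1}=Q_t\cup\big(Q_t-\sigma_tL^t_{i_t}\e_{i_t}\big),
\]
which is a box with sides $L^{t+1}$. With $\pi_t$ the uniform density on $Q_t$, put
\[
w_t(x)=\int_{-\infty}^0(\pi_{t+1}-\pi_t)(x+y\e_{i_t})\,dy .
\]
Then $w_t$ vanishes outside $Q_{t+1}$, $\sigma_tw_t\ge0$, and $\partial_{i_t}w_t=\pi_{t+1}-\pi_t$.

Call a maximal sequence of consecutive steps with the same $i_t$ a \emph{run}; it may be infinite. Both $s_t$ and $\sigma_t$ are constant on a run. A sum of $w_t$ over consecutive steps of a run telescopes to a difference of two numbers in $[0,1/s_t]$. As the terms have one sign, the sum of $|w_t|$ over a run is at most $1/s_t$. Between two runs in the same direction some other side doubles, so $s_t$ at least doubles. Consequently
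\begin{equation}\label{overlap}
\sum_{t'\ge t:\ i_{t'}=i_t}|w_{t'}|\le 2/s_t .
\end{equation}

Let $c_0=1/4$ and $c_{t+1}=c_t+2a_t$, so that $c_t\le1/2$. Define $v=\sum_tc_tw_t\e_{i_t}$. By \eqref{overlap} the series converges pointwise and boundedly. Since $\pi_t\to0$ uniformly, summation by parts gives
\[
\dv v=-q,\qquad q=\tfrac14\pi_0+\sum_t2a_t\pi_{t+1}.
\]
It remains to check that $\Phi(v)\le q$. Suppose that $v_i(x)\neq0$ has sign $\sigma$. Let $t$ be the first step with $i_t=i$, $\sigma_t=\sigma$ and $w_t(x)\ne0$. Then $x\in Q_{t+1}$. Dropping the terms of opposite sign and using \eqref{overlap}, we get $|v_i(x)|\le1/s_t$. Hence
\[
\Phi_i(v_i(x))\le\frac{\omega_i^\sigma(1/s_t)}{s_t}=\frac{a_t}{L_i^ts_t}=2a_t\pi_{t+1}(x).
\]
Different $i$ give different $t$, so $\Phi(v)\le q$. Lemma \ref{lem2} now proves (i).

\emph{Part (ii).} If $\omega_i(h)=0$ for some $i$ and $h>0$, then Condition FC holds: take $\ell_i(t)=1+t$ and keep the other sides constant and large. So assume that all $\omega_i$ are positive on $(0,\infty)$. Suppose that some estimator, differing from $X$ on a set of positive measure, has risk nowhere larger than that of $X$. We deduce Condition FC by growing a box in the directions in which the field $v$ of Lemma \ref{lem1} carries a large flux.

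Let $E(L)$ be the integral of $\Phi(v)$ over $\prod_i[-L_i/2,L_i/2]$. Let $A_i(L)$ be the average of $|v_i|$ over the two faces of this box orthogonal to $\e_i$. The function $\bar\Phi_i(h)=\int_0^h\omega_i$ is convex, and $\Phi(v)\ge\bar\Phi_i(|v_i|)$. The divergence theorem and Jensen's inequality give, respectively,
\begin{equation}\label{flux}
E\le2\sum_iS_iA_i,\qquad \partial_iE\ge S_i\bar\Phi_i(A_i).
\end{equation}
On the nonempty open set $\{E>0\}$, the first inequality shows that
\[
\chi_i=\frac{(S_iA_i-E/(4n))_+}{\sum_l(S_lA_l-E/(4n))_+}
\]
is well defined and continuous. Choose $L(0)$ in this set. By Peano's theorem, $L'=\chi(L)$ has a solution. Its coordinates are nondecreasing and $\sum_iL_i'=1$, so it extends to all $t\ge0$.

Put $y(t)=E(L(t))/(8n)$. Whenever $L_i'>0$ we have $A_i\ge2y/S_i$. Since $\bar\Phi_i(2h)\ge h\omega_i(h)$, the second inequality in \eqref{flux} gives
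\[
8n\,y'\ge y\sum_i\omega_i\big(y/S_i(L)\big)L_i' .
\]
Now rescale the path by setting
\[
\mu=y^{-1/(n-1)},\qquad \ell_i(t)=\mu(0)L_i(0)+\int_0^t\mu(s)L_i'(s)\,ds .
\]
As $\mu$ is nonincreasing, $\ell_i\ge\mu L_i$, and therefore $1/S_i(\ell)\le y/S_i(L)$. It follows that
\begin{equation}\label{cost}
\sum_i\omega_i\big(1/S_i(\ell)\big)\ell_i'\le8n\mu\,\frac{y'}{y}=-8n(n-1)\mu' .
\end{equation}
So the integral in \eqref{FC} is at most $8n(n-1)\mu(0)$.

If $\ell$ were bounded, the left side of \eqref{cost} would be at least $c\sum_i\ell_i'=c\mu$. Then $\mu$ would decay exponentially, and $E(L(t))$ would grow exponentially. But $v$ is bounded, so $E(L(t))\le C\prod_i(L_i(0)+t)$. Hence $\ell$ is unbounded and Condition FC holds.

Finally, since $X$ has a density, an estimator equal to $X$ almost everywhere has the same risk as $X$. Thus (ii) implies admissibility.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
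If \eqref{test} holds, take $\ell_i(t)=1+t$. Conversely, given a path satisfying \eqref{FC}, let $T=\max_i\ell_i$. This function is locally Lipschitz and tends to infinity. Also $S_i(\ell)\le T^{n-1}$, and $T'\le\sum_i\ell_i'$ almost everywhere. So the integrand in \eqref{FC} is at least $\omega(T^{1-n})T'$, which gives \eqref{test}. The last claim follows from $\E|\xi_1|^{-1/(n-1)}=\int_0^\infty\PP(|\xi_1|\le s^{1-n})\,ds$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $\beta_i=\gamma_i/(1+\gamma_i)$ and $\beta=\sum_i\beta_i$. Note that $\beta_i-\gamma_i(\beta-\beta_i)=\gamma_i(1-\beta)$. For the path $\ell_i(t)=(1+t)^{\beta_i}$, the $i$-th term in \eqref{FC} is therefore of order $t^{\gamma_i(1-\beta)-1}$ at infinity. This is integrable if $\beta>1$.

Let $\beta\le1$. For any unbounded nondecreasing $C^1$ path put $T=\max_i\ell_i^{1/\beta_i}$. For almost every $t$, an index $i$ attaining the maximum satisfies $\ell_i'=\beta_iT^{\beta_i-1}T'$ and $S_i(\ell)\le T^{\beta-\beta_i}$. For large $t$ the integrand in \eqref{FC} is then at least $cT^{\gamma_i(1-\beta)-1}T'\ge cT'/T$. So the integral diverges.
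\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Assume (b) and fix $n\ge\max\{n_0,2\}$. Since $r(0)=0$, we have $\PP_0(\tilde\theta=0)>0$, so $\tilde\theta$ is not almost everywhere equal to $X$. By Theorem \ref{th1} and Corollary \ref{cor1}, \eqref{test} holds. Its integrand is nonincreasing, so $s\,\omega(s^{1-n})$ is bounded. This is (a) with $\gamma=1/(n-1)$.

Now assume (a). We combine the estimator \eqref{pen} with a dominating estimator by a preliminary test. No constant below depends on $n$ or $\theta$. Write $m=\E\rho(\xi_1)$.

\emph{The penalized estimator.} For completeness we include a short version of the oracle argument of \cite{BSV}. Let $A=\sqrt5H$, $\kappa=2A$, and
\[
\Omega=\{|\pr_I\xi|\le Ap(I)\text{ for all }I\subseteq[n]\}.
\]
By the Cauchy--Schwarz and Markov inequalities,
\[
\PP(\Omega^c)\le\sum_{s=1}^n\binom ns2^s(en/s)^{-5s}\le\sum_{s=1}^n(en/s)^{-3s}\le n^{-2}.
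\]
For any $I$, \eqref{pen} gives $\rho(\pr_{I\setminus\hat I}X)+\kappa p(\hat I)\le\rho(\pr_{\hat I\setminus I}X)+\kappa p(I)$. On $\Omega$, by \eqref{rho}, this implies
\[
\rho(\pr_{\hat I^c}\theta)+Ap(\hat I)\le\rho(\pr_{I^c}\theta)+3Ap(I).
\]
Since $|\hat\theta-\theta|\le|\pr_{\hat I^c}\theta|+Ap(\hat I)$ on $\Omega$, there is a constant $M_0$ with
\begin{equation}\label{oracle}
\rho(\hat\theta-\theta)\le M_0r(\theta)\quad\text{on }\Omega .
\end{equation}
Comparison with $I=[n]$ in \eqref{pen} also shows that $|\hat\theta-X|\le Cn$ always.

\emph{The dominating estimator.} Fix an integer $d>1+1/\gamma$. Then \eqref{test} holds in dimension $d$, and we take $g$ and $\zeta$ from Theorem \ref{th1}(i) in that dimension. Form $N=\lfloor n/d\rfloor$ disjoint blocks of $d$ coordinates. Let $\delta^*$ apply $x\mapsto x+g(x)$ to each block and leave the other coordinates unchanged. With $Z=\sum_B\zeta(X_B)$, the sum being over the blocks,
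\begin{equation}\label{block}
R(\theta,\delta^*)\le nm-\E_\theta Z,\qquad|\hat\theta-\delta^*|\le C_1n .
\end{equation}
Put $z=\frac14\inf_{\vartheta\in[-1,1]^d}\E\zeta(\vartheta+(\xi_1,\ldots,\xi_d))>0$.

\emph{The test.} We use a Fourier statistic of the type in \cite{Jin}. Let $\phi$ be the characteristic function of $\xi_1$, and choose $u_0>0$ with $|\phi|\ge1/2$ on $[0,u_0]$. Define
\[
T=\frac1n\sum_{l=1}^n\Big(1-\frac1{u_0}\int_0^{u_0}\mathrm{Re}\,\frac{e^{\mathrm{i}uX_l}}{\phi(u)}\,du\Big).
\]
The summands are independent and bounded, and
\[
\nu(\theta):=\E_\theta T=\frac1n\sum_l\Big(1-\frac{\sin u_0\theta_l}{u_0\theta_l}\Big)\asymp\frac1n\sum_l\min\{1,\theta_l^2\}.
\]
The set $I_1=\{l:|\theta_l|>1\}$ satisfies $|I_1|\le Cn\nu(\theta)$ and $|\pr_{I_1^c}\theta|\le Cn\nu(\theta)^{1/2}$. Since $|I|\le p(I)\le(n|I|)^{1/2}$ for every $I$, we obtain
\begin{equation}\label{nu}
cn\nu(\theta)\le r(\theta)\le Cn\nu(\theta)^{1/2}.
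\end{equation}
If $|I_1|\le n/(4d)$, at least $N/2$ blocks avoid $I_1$. We can therefore fix $\nu_0>0$ so small that
\begin{equation}\label{small}
\nu(\theta)\le3\nu_0\quad\Longrightarrow\quad M_0r(\theta)\le nm/2\ \text{ and }\ \E_\theta Z\ge2zN .
\end{equation}
Let $\mathcal A=\{T\le2\nu_0,\ Z\ge zN\}$. Define $\tilde\theta=\hat\theta$ on $\mathcal A$, and $\tilde\theta=\delta^*$ otherwise.

\emph{The oracle inequality.} Let $W=\rho(\delta^*-\theta)$. On $\Omega$ we have $W\le|\xi|+|\delta^*-X|\le Cn$. If $\nu(\theta)\ge\nu_0$, then by \eqref{oracle} and \eqref{nu} both estimators have loss at most $Mr(\theta)$ on $\Omega$, for a suitable $M\ge M_0$. If $\nu(\theta)<\nu_0$, then \eqref{small} and Hoeffding's inequality give $\PP_\theta(\mathcal A^c)\le2e^{-cn}$, and \eqref{oracle} applies on $\mathcal A\cap\Omega$. In both cases the failure probability is at most $n^{-2}+2e^{-cn}$, which is below $n^{-1}$ for large $n$.

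\emph{Domination.} First let $\nu(\theta)\le3\nu_0$. By \eqref{oracle}, \eqref{block} and \eqref{small},
\[
\rho(\tilde\theta-\theta)\le\max\{nm/2,W\}+C_1n1_{\Omega^c}.
\]
The variable $W$ is a sum of at most $n$ independent terms with bounded variances, so $\E_\theta|W-\E_\theta W|\le C\sqrt n$. For large $n$, therefore,
\[
R(\theta,\tilde\theta)\le\max\{nm/2,\ nm-2zN\}+C\sqrt n+C_1/n<nm .
\]

Now let $\nu(\theta)>3\nu_0$. By \eqref{block},
\[
R(\theta,\tilde\theta)\le nm-\E_\theta Z+C_1n\,\PP_\theta(\mathcal A).
\]
The gain $\E_\theta Z$ is positive but can be arbitrarily small, so we compare $\PP_\theta(\mathcal A)$ with it. Put $t=zN$, which exceeds $1$ for large $n$. If $\E_\theta Z>t/e^2$, we use Hoeffding's bound $\PP_\theta(\mathcal A)\le\PP_\theta(T\le2\nu_0)\le e^{-cn}$. Otherwise, Chernoff's bound for sums of independent $[0,1]$-valued variables gives
\[
\PP_\theta(\mathcal A)\le\PP_\theta(Z\ge t)\le(e\E_\theta Z/t)^t\le e^{2-t}\,\E_\theta Z .
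\]
In both cases $\PP_\theta(\mathcal A)\le Ce^{-cn}\E_\theta Z$. Hence $R(\theta,\tilde\theta)<nm$ for all $n\ge n_0$, with $n_0$ independent of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Here the constants depend only on $n,\gamma,H,\eta,\alpha$. Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$ and $G(y)=y\langle y\rangle^{-\alpha}$, so that $\delta(X)=X-aG(\varepsilon X)$. We have
\[
\|G(y)\|\le\langle y\rangle^{1-\alpha},\qquad
\partial_jG_i(y)=\langle y\rangle^{-\alpha}\big(1\{i=j\}-\alpha y_iy_j\langle y\rangle^{-2}\big),
\]
and the second derivatives of $G$ are bounded by $C\langle y\rangle^{-\alpha}$. We also use Peetre's inequality $\langle y+x\rangle^{-1}\le\sqrt2\langle x\rangle\langle y\rangle^{-1}$.

Let $\varepsilon\le1$ and $y=\varepsilon\theta$. The first-order Taylor expansion of $G_i(y+\varepsilon\xi)$ at $y$ has remainder at most $C\varepsilon^2\langle\xi\rangle^{\alpha+2}\langle y\rangle^{-\alpha}$. Since $\E_\theta\psi(\xi_i)=0$ and $\Sigma_\theta$ has a nonnegative diagonal, Condition B gives
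\begin{align*}
\sum_i\E_\theta\psi(\xi_i)G_i(\varepsilon X)
&\ge\Big[\varepsilon\Big(\tr\Sigma_\theta-\alpha\frac{y^T\Sigma_\theta y}{\langle y\rangle^2}\Big)-C\varepsilon^2\Big]\langle y\rangle^{-\alpha}\\
&\ge(\eta\varepsilon-C\varepsilon^2)\langle y\rangle^{-\alpha}.
\end{align*}
Next put $\beta=1/(\alpha-1)$. Then $\beta<\gamma$, $(\alpha-1)(1+\beta)=\alpha$, and $b(t,d)\le|d|^{1+\beta}|t|^{-\beta}$. Hence
\[
\E_\theta b\big(\xi_i,-aG_i(\varepsilon X)\big)\le Ca^{1+\beta}\langle y\rangle^{-\alpha}\,\E_\theta\big[\langle\xi\rangle^\alpha|\xi_i|^{-\beta}\big]\le Ca^{1+\beta}\langle y\rangle^{-\alpha}.
\]
The last step is H\"older's inequality, since Condition B bounds all positive moments of $|\xi_i|$ and all negative moments of order less than $\gamma$. By \eqref{knight},
\[
R(\theta,\delta)-R(\theta,X)\le-a\big(\eta\varepsilon-C\varepsilon^2-Ca^\beta\big)\langle\varepsilon\theta\rangle^{-\alpha}.
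\]
Choosing first $\varepsilon$ and then $a$ small enough makes the bracket positive.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BSV} E. Belitser, P. Serra and A. Vegelien (2022). Robust oracle estimation and uncertainty quantification for possibly sparse quantiles. arXiv:2211.10279.
\bibitem{Ber} J. Berger (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. \emph{Ann. Statist.} 8, 545--571.
\bibitem{Bla} D. Blackwell (1951). On the translation parameter problem for discrete variables. \emph{Ann. Math. Statist.} 22, 393--399.
\bibitem{Bock} M. E. Bock (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3, 209--218.
\bibitem{B66} L. D. Brown (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37, 1087--1136.
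\bibitem{B71} L. D. Brown (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\bibitem{B79} L. D. Brown (1979). A heuristic method for determining admissibility of estimators, with applications. \emph{Ann. Statist.} 7, 960--994.
\bibitem{B80} L. D. Brown (1980). Examples of Berger's phenomenon in the estimation of independent normal means. \emph{Ann. Statist.} 8, 572--585.
\bibitem{BF} L. D. Brown and M. Fox (1974). Admissibility of procedures in two-dimensional location parameter problems. \emph{Ann. Statist.} 2, 248--266.
\bibitem{Far} R. H. Farrell (1964). Estimators of a location parameter in the absolutely continuous case. \emph{Ann. Math. Statist.} 35, 949--998.
\bibitem{FGRS} M. Fathi, L. Goldstein, G. Reinert and A. Saumard (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Ann. Statist.} 50, 2737--2766.
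\bibitem{FR} M. Fox and H. Rubin (1964). Admissibility of quantile estimates of a single location parameter. \emph{Ann. Math. Statist.} 35, 1019--1030.
\bibitem{GR} L. Goldstein and G. Reinert (2005). Distributional transformations, orthogonal polynomials, and Stein characterizations. \emph{J. Theoret. Probab.} 18, 237--260.
\bibitem{JS} W. James and C. Stein (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem{Jin} J. Jin (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.
\bibitem{Kni} K. Knight (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.
\bibitem{Lyo} T. Lyons (1983). A simple criterion for transience of a reversible Markov chain. \emph{Ann. Probab.} 11, 393--402.
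\bibitem{Per} S. K. Perng (1970). Inadmissibility of various ``good'' statistical procedures which are translation invariant. \emph{Ann. Math. Statist.} 41, 1311--1321.
\bibitem{Ros} O. Roshka (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincar\'e prior that neither test decides. arXiv:2610.34309.
\bibitem{Shi} N. Shinozaki (1984). Simultaneous estimation of location parameters under quadratic loss. \emph{Ann. Statist.} 12, 322--335.
\bibitem{Stein} C. Stein (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
\bibitem{TM} K. Takanashi and K. McAlinn (2026). An entropy-energy identity for predictive Kullback--Leibler regret in infinitely divisible location models. arXiv:2605.27253.
\bibitem{ZH} H. H. Zhou and J. T. G. Hwang (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.} 33, 101--125.
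\end{thebibliography}

\end{document}
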